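# The Statistical Query Complexity of $k$-Means Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to match the optimal $k$-means cost of a distribution, up to an error $\alpha$, when the learner sees only noisy averages of the data. Locally private protocols and protocols with one bit per data point work this way. The known algorithms pay $k^{\tilde O(1/\alpha^2)}$, and it has been open whether interaction can make the exponent of $k$ independent of $\alpha$. For fully adaptive statistical query algorithms, we show that: (i) it cannot, since finding $k$ near-optimal centers, or any equally good code with $O(\log k)$ bits per point, has complexity $k^{\Omega(\log(1/\alpha))}$; (ii) this exponent is tight for variable-length codes, even if they may use only the $\log_2 k$ bits per point that $k$-means uses; and (iii) building a coreset is much harder, with complexity $k^{\tilde\Omega(1/\sqrt\alpha)}$. The algorithm in (ii) verifies a rate-distortion dual certificate through moments of degree $O(\log k)$.

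## 1 Introduction

In many distributed learning systems, the server never receives a data point. Each device sends a short or privatized message, from which the server estimates averages of functions of its choice. Kearns's *statistical query (SQ)* model [16] captures this kind of access. In this work, we study $k$-means in the SQ model, with no limit on the number of rounds.

Lloyd's iteration for $k$-means is a standard example of an SQ algorithm [3], but it may stop at a poor local optimum. Algorithms with error $\alpha$ project the data to $O(\alpha^{-2}\log k)$ dimensions and build a coreset from a histogram [4], [5], [9]. Their cost contains the factor $k^{O(\alpha^{-2}\log(1/\alpha))}$. In contrast, $\mathrm{poly}(k/\alpha)$ samples suffice when the points are visible. We ask whether an exponent that grows as $\alpha\to0$ is necessary, and how fast it must grow.

A set of $k$ centers is a quantizer that describes each point with about $\log_2k$ bits. We therefore also consider learners that output a prefix code of the same expected length, as in entropy-constrained quantization [6]. For these learners we determine the exponent up to a constant factor.

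### 1.1 Summary of Contributions

The following statements are for fixed small $\alpha$ and large $k$.

1) Every SQ algorithm for $(1+\alpha)$-approximate $k$-means has complexity $k^{\Omega(\log(1/\alpha))}$. This remains true if it may output $\mathrm{poly}(k)$ centers, or any code of expected length $O(\log k)$.

2) There is an SQ algorithm of complexity $\tilde O(d)\,k^{O(\log(1/\alpha))}$ that outputs a code of expected length at most $\log_2k$ whose cost is at most the optimal $k$-means cost plus $\alpha$. The best previous exponent was $O(\alpha^{-2}\log(1/\alpha))$.

3) Every SQ algorithm that builds a coreset, or any other sketch of all $k$-means costs, has complexity $k^{\Omega(\alpha^{-1/2}/\log(1/\alpha))}$.

4) The first two bounds extend to sequentially interactive protocols under local privacy or a communication limit.

Our upper bound concerns queries and not running time, and its codebook may have more than $k$ entries. For exactly $k$ centers, we prove that the exponent is unbounded but do not determine its order.

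**Roadmap.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 the consequences for protocols. Section 7 concludes. All proofs are in the Appendix.

## 2 Related Work

**Locally private clustering:** Stemmer [24] proved that an additive error of order $\sqrt N$ is necessary with $N$ users. Chang et al. [4] came within a factor $1+\alpha$ of any non-private approximation ratio, with additive error $k^{O_\alpha(1)}\tilde O(\sqrt{Nd})$. They combine dimensionality reduction [19] with a coreset. Later work refined this result [5], [9], and the exponent remains $O(\alpha^{-2}\log(1/\alpha))$ [9, Table 1]. These protocols can be simulated by statistical queries with polynomial overhead [15].

**Quantization:** The dual conditions for the rate-distortion function are classical [7], and Li and El Gamal [18] showed that a one-shot variable-length code nearly attains this function. Hazan and Ma [12] proposed measuring improper unsupervised learners by their encoding length.

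**SQ algorithms:** We maintain a hypothesis distribution by multiplicative weights, following Hardt and Rothblum [11] and Feldman [10]. Moments of degree $O(\log k)$ were used in [13], [17] to cluster separated mixtures with sub-Gaussian components. We make no such assumption on the data.

**Lower bounds:** Moment matching is a standard source of SQ lower bounds [8]. We construct the matching correction by duality and hypercontractivity, as in [21]. Jayaram et al. [14] proved an approximate rank lower bound for the maximum of $k$ inner products, with an exponent close to $\alpha^{-2}$. That bound limits a fixed linear representation, whereas our learner chooses its queries adaptively. Our coreset lower bound adapts the Merlin–Arthur protocol for inner product [1] and its geometric versions in fine-grained complexity [2], [23], [25].

*Limitations & improvements:* The clustering results above leave open whether the $\alpha$-dependent exponent comes from the model or from the use of coresets. We show that the model forces a logarithmic exponent, and that coresets force a polynomial one.

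## 3 Background and Formulation

### 3.1 Notations & Definitions

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $P$ be a distribution on $\mathbb B$. We write $Pf$ for $\mathbb E_{x\sim P}f(x)$, and define
$$\mathrm{cost}(P,X):=\mathbb E_{x\sim P}\min_{c\in X}\|x-c\|^2,\qquad \mathrm{OPT}_k(P):=\min_{|X|\le k}\mathrm{cost}(P,X).$$
Optimal centers can be taken in $\mathbb B$, and $\mathrm{OPT}_k(P)\le1$.

**Definition 3.1.** A *code* $Q$ consists of points $c_i\in\mathbb R^d$, prefix-free binary words of lengths $\ell_i$, and a possibly randomized encoder $x\mapsto i$. We set $\mathrm{cost}(P,Q):=\mathbb E\|x-c_i\|^2$ and $\mathrm{len}(P,Q):=\mathbb E\,\ell_i$.

The distortion-rate function $D_P(R)$ is the infimum of $\mathbb E\|x-y\|^2$ over joint laws with $x\sim P$, $y\in\mathbb B$, and mutual information $I(x;y)\le R$ nats.

### 3.2 Existing Results

**Theorem 3.1** ([18, Theorem 2]). *Let $x\sim P$ and $y\in\mathbb B$ have mutual information at most $r$ bits. There is a code $Q$ with points in $\mathbb B$ such that $\mathrm{cost}(P,Q)\le\mathbb E\|x-y\|^2$ and $\mathrm{len}(P,Q)\le r+\log_2(r+1)+7$.*

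**Theorem 3.2** ([20, Theorem 9.22]). *Under the uniform distribution on $\{\pm1\}^n$, every polynomial $f$ of degree at most $p$ satisfies $\|f\|_2\le e^p\|f\|_1$.*

For a linear code $C\subseteq\mathbb F_2^\ell$, let $C^{(2)}$ be the span of the coordinatewise products of pairs of codewords.

**Theorem 3.3** ([22]). *There is a constant $\delta>0$ such that, for infinitely many $\ell$, some linear code $C\subseteq\mathbb F_2^\ell$ has dimension at least $\delta\ell$ and $C^{(2)}$ has minimum distance at least $\delta\ell$.*

### 3.3 Problem Statement

An SQ algorithm with tolerance $\tau$ adaptively submits functions $f:\mathbb B\to[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $Pf$. We use the following metrics.

- *Complexity:* An algorithm making $q$ queries of tolerance $\tau$ has complexity $q/\tau^2$. Computation is free.
- *Error and length:* A code $Q$ is an *$(\alpha,A)$-solution* for $P$ if $\mathrm{cost}(P,Q)\le\mathrm{OPT}_k(P)+\alpha$ and $\mathrm{len}(P,Q)\le A\log_2k$.

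In particular, a $(1+\alpha)$-approximate set of $k$ centers is an $(\alpha,2)$-solution.

## 4 Query-efficient Quantization

Our algorithm keeps an explicit hypothesis $H$ and designs a near-optimal code for it. Two queries check that this code performs equally well on $P$. The difficulty is to check that $P$ has no better set of $k$ centers. We do so by testing on $P$ the dual certificate of optimality for $H$.

Throughout this section, $k\ge2$, $0<\alpha\le1/2$, and
$$\epsilon:=\alpha/30,\qquad K:=k/\epsilon,\qquad R:=\ln K,\qquad \bar\ell:=\log_2K+\log_2(1+\log_2K)+7 .$$

### 4.1 A Dual Certificate

**Lemma 4.1.** *Let $H$ be a finitely supported distribution on $\mathbb B$. There exist $\beta\in(0,R/\epsilon]$, a function $t:\mathbb B\to[0,4]$, and a code $Q$ with points in $\mathbb B$ such that:*

1. *the functions $w_c(x):=\exp\big(\beta(t(x)-\|x-c\|^2)\big)$ satisfy $Hw_c\le1$ for all $c\in\mathbb R^d$;*
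2. *$\mathrm{cost}(H,Q)\le Ht-R/\beta+3\epsilon$;*
3. *$\mathrm{len}(H,Q)\le\bar\ell$, and every word has length at most $\lceil\bar\ell/\epsilon\rceil$.*

By Markov's inequality, $H(w_c\ge K)\le1/K$. Hence under $H$, any $k$ centers serve at most an $\epsilon$ fraction of the points at a cost below $t(x)-R/\beta$. We want the same conclusion under $P$.

### 4.2 Testing the Certificate

There are too many centers $c$ to test separately. We reduce them to polynomially many *anchors* and handle all centers near an anchor by one moment test.

Write $s(b,c):=\beta\|b-c\|^2$. Let $J\ge0$ be the least integer with $2^J\ge\beta$, and let $\Gamma:=\{2^{-J},\dots,1/2,1\}$. For $\gamma\in\Gamma$ with $\gamma\le1/2$, call $c\in\mathbb B$ *$\gamma$-heavy* if $Hw_c^\gamma\ge1/K$.

**Lemma 4.2.** *For each such $\gamma$, there is a set $\mathcal A_{2\gamma}\subset\mathbb B$ of at most $2K^2$ anchors such that every $\gamma$-heavy $c$ has $\gamma s(b,c)\le6R$ for some $b\in\mathcal A_{2\gamma}$.*

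Set $\mathcal A_{2^{-J}}:=\{0\}$ and $p:=2\lceil81R\rceil$. For $\gamma\in\Gamma$ and $b\in\mathcal A_\gamma$, define
$$E_{\gamma,b}:=\{x:|\gamma\ln w_b(x)|\le30R\},\qquad 
\phi_{\gamma,b}(x):=\frac{\mathbf 1_{E_{\gamma,b}}(x)\,w_b(x)^\gamma}{K^{30}\sqrt{p+1}}\bigoplus_{i=0}^p\Big(\frac{x-b}2\Big)^{\otimes i}.$$
These maps depend only on $H$, and $\|\phi_{\gamma,b}(x)\|\le1$ on $\mathbb B$. We say that $P$ *matches* $H$ if
$$\|P\phi_{\gamma,b}-H\phi_{\gamma,b}\|\le\xi:=\frac{\epsilon^{p/2}}{K^{58}\sqrt{p+1}}\qquad\text{for all }\gamma\in\Gamma,\ b\in\mathcal A_\gamma .$$

Matching first controls the centers near an anchor.

**Lemma 4.3.** *Suppose that $P$ matches $H$. Let $\gamma\in\Gamma$, $b\in\mathcal A_\gamma$, and $0\le\theta\le15R$. Every $c\in\mathbb R^d$ with $\gamma s(b,c)\le36R$ satisfies*
$$P\big(E_{\gamma,b}\cap\{\gamma\ln w_c\ge\theta\}\big)\le2e^{-\theta}\big(Hw_c^\gamma+2K^{-4}\big)\le3e^{-\theta}.$$

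A center that is too good for $P$ must therefore be heavy for $H$. This places it near an anchor of the next scale, where the argument can be repeated. Going through all the scales gives the key lemma.

**Lemma 4.4.** *If $P$ matches $H$, then $P(w_c\ge K)\le4/K$ for every $c\in\mathbb B$. Consequently,*
$$\mathrm{OPT}_k(P)\ge Pt-R/\beta-16\epsilon.$$

### 4.3 The Algorithm

The vectors $\phi_{\gamma,b}$ have about $d^p$ coordinates, but a random one-dimensional projection suffices to detect a mismatch.

Let $\mathcal N\subset\mathbb B$ be an $\epsilon$-net of size at most $(3/\epsilon)^d$. Every query, and the final encoder, first rounds its input to $\mathcal N$. Set
$$\tau:=\xi^2/500,\qquad M:=1+\lfloor2\tau^{-2}\ln|\mathcal N|\rfloor,\qquad m:=\lceil2\ln(10M)\rceil .$$

> **Algorithm 1: Query-efficient quantization**
>
> 1. Let $H$ be uniform on $\mathcal N$.
> 2. From $H$, compute $\beta$, $t$, $Q$, and the maps $\phi_{\gamma,b}$.
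> 3. Query three functions of $x$: the value $t(x)/4$, the expected squared error of $Q$ at $x$ divided by $4$, and its expected length at $x$ divided by $\lceil\bar\ell/\epsilon\rceil$.
> 4. For each $(\gamma,b)$, draw $m$ fresh standard Gaussian vectors $g$. For each, query $(\xi/40)\langle g,\phi_{\gamma,b}(x)\rangle$, clipped to $[-1,1]$.
> 5. If the answer to every query $f$ is within $2\tau$ of $Hf$, return $Q$.
> 6. Otherwise take a violating $f$, with its sign chosen so that the answer exceeds $Hf$. Multiply $H(x)$ by $e^{\tau f(x)}$, normalize, and go to line 2.

**Theorem 4.1.** *For every $P$, Algorithm 1 has complexity $d\log(2d)\,(k/\alpha)^{O(\log(1/\alpha))}$. With probability at least $0.9$, its output satisfies:*

1. *$\mathrm{cost}(P,Q)\le\mathrm{OPT}_k(P)+\alpha$;*
2. *$\mathrm{len}(P,Q)\le\log_2(k/\alpha)+\log_2\log_2(k/\alpha)+O(1)$.*

*If $\log k\ge C\alpha^{-1}\log(1/\alpha)$ for a sufficiently large absolute constant $C$, an $(\alpha,1)$-solution can be found within the same bounds.*

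*Remark:* Already for $k\ge1/\alpha$, the output is an $(\alpha,O(1))$-solution and the complexity is $\tilde O(d)\,k^{O(\log(1/\alpha))}$.

## 5 Lower Bounds

### 5.1 Clustering and Quantization

We plant $k-1$ weak clusters in the hypercube and cancel their low-degree moments. The correction for a single cluster is too large to keep the density nonnegative. Averaging over many independent clusters removes this problem.

**Lemma 5.1.** *For every $A\ge1$ there are $c_A,\alpha_A>0$ with the following property. Let $\alpha\le\alpha_A$, $k\ge\alpha^{-3}$, and $n:=\lceil8A\alpha^{-1}\ln k\rceil$. Let $U$ be uniform on $\{\pm n^{-1/2}\}^n$. There are a random signed measure $P_y$ on this set, an event "$y$ is valid" of probability at least $0.99$, and a number $\sigma\le\min\{\alpha^2,k^{-c_A\log(1/\alpha)}\}$ such that:*

1. *for valid $y$, $P_y$ is a probability distribution with $\mathrm{OPT}_k(P_y)\le1-8\alpha$;*
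2. *every function $f$ satisfies $\mathbb E_y(P_yf-Uf)^2\le\sigma^2\,\mathrm{Var}_U f$;*
3. *for every fixed code $Q$, the probability that $y$ is valid and $Q$ is an $(\alpha,A)$-solution for $P_y$ is at most $0.01$.*

**Theorem 5.1.** *Let $A,\alpha,k,n$ be as in Lemma 5.1, and let $d\ge n$. Suppose that an SQ algorithm finds an $(\alpha,A)$-solution for every $P$ with probability at least $2/3$. Then its complexity is at least $k^{c_A\log(1/\alpha)}$.*

*Remark:* Thus $(1+\alpha)$-approximate $k$-means has no SQ algorithm of complexity $F(\alpha)\,\mathrm{poly}(k,d)$, for any function $F$.

### 5.2 Coresets

An *$\alpha$-sketch* of $P$ is a function that approximates $\mathrm{cost}(P,X)$ within $\alpha$ for all $X\subset\mathbb B$ with $|X|\le k$. A coreset with relative error $\alpha/4$ is an example.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following holds for every sufficiently small $\alpha$ and infinitely many $k$, in some dimension $d=O(\alpha^{-1}\log k)$. Every SQ algorithm that outputs an $\alpha$-sketch of every $P$ with probability at least $2/3$ has complexity at least $k^{c\,\alpha^{-1/2}/\log(1/\alpha)}$.*

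*Remark:* The dimension here is below the usual projection dimension $\alpha^{-2}\log k$. The bound therefore also applies to the coreset step that follows a projection.

### 5.3 Summary of Comparison

Table 1 lists the exponent of $k$ in the SQ complexity, for fixed small $\alpha$ and large $k$.

**Table 1: Exponent of $k$**

| Output | Upper bound | Lower bound |
|---|---|---|
| Code of expected length $\log_2k$ | $O(\log\frac1\alpha)$, Thm. 4.1 | $\Omega(\log\frac1\alpha)$, Thm. 5.1 |
| Exactly $k$ centers | $O(\alpha^{-2}\log\frac1\alpha)$ [4], [9] | $\Omega(\log\frac1\alpha)$, Thm. 5.1 |
| Sketch in dimension $O(\alpha^{-2}\log k)$ | $O(\alpha^{-2}\log\frac1\alpha)$, by a histogram | $\Omega(\alpha^{-1/2}/\log\frac1\alpha)$, Thm. 5.2 |

## 6 Extension to Private and Bit-limited Protocols

In a *sequential protocol*, each of $N$ users holds one independent sample from $P$ and speaks once. A message may depend on shared randomness and on all earlier messages. The protocol is *$\varepsilon_0$-locally private* if changing a user's point changes the probability of any set of that user's messages by a factor of at most $e^{\varepsilon_0}$.

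**Theorem 6.1.** *Let $0<\varepsilon_0\le1$.*

1. *The guarantees of Theorem 4.1 are attained with probability $0.8$ by an $\varepsilon_0$-locally private sequential protocol with one bit per user and $N=\tilde O(d)\,\varepsilon_0^{-2}(k/\alpha)^{O(\log(1/\alpha))}$.*
2. *In the setting of Theorem 5.1, suppose that a sequential protocol finds an $(\alpha,A)$-solution with probability $2/3$. If its messages have $b$ bits, then $2^{b/2}N\ge k^{c_A\log(1/\alpha)}$. If it is $\varepsilon_0$-locally private, then $2\varepsilon_0N\ge k^{c_A\log(1/\alpha)}$.*
3. *For all $a,\eta>0$, there is an $\alpha>0$ for which no $1$-locally private sequential protocol has the following guarantee: on every dataset of $N$ points in $\mathbb B$, with probability $0.9$, it returns $k$ centers whose total cost is at most $1+\alpha$ times the optimum plus $O_\alpha((kd)^aN^{1-\eta})$.*

*Remark:* By part 3, sequential interaction cannot replace the factor $k^{O_\alpha(1)}$ in [4], [5], [9] by a fixed polynomial.

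## 7 Conclusion

We showed that matching the optimal $k$-means cost within $\alpha$, at $\log_2k$ bits per point, has SQ complexity $k^{\Theta(\log(1/\alpha))}$ for large $k$, up to a near-linear factor in the dimension. The lower bound applies to ordinary $k$-means and to interactive local privacy. Coresets require an exponentially larger exponent. It remains open to determine the exponent for exactly $k$ centers, and to attain our query bound efficiently.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

The function $D_H$ is finite, convex, and nonincreasing, so it has a subgradient $-\lambda_0\le0$ at $R>0$. Put $\lambda:=\max\{\lambda_0,\epsilon/R\}$ and $\beta:=1/\lambda$. Every joint law with $x\sim H$ and $y\in\mathbb B$ satisfies
$$\mathbb E\|x-y\|^2+\lambda I(x;y)\ge D_H(R)+\lambda_0R\ge D_H(R)+R/\beta-\epsilon. \tag{1}$$

For a probability measure $\nu$ on $\mathbb B$, let $Z_\nu(x):=\int e^{-\beta\|x-c\|^2}d\nu(c)$. By weak compactness, some $\nu$ maximizes $H\ln Z_\nu$. Set $t:=-\beta^{-1}\ln Z_\nu$, which takes values in $[0,4]$.

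For 1), move $\nu$ toward a point mass at $c\in\mathbb B$. The derivative of the objective is $Hw_c-1$, which must be nonpositive. For $c\notin\mathbb B$, projecting $c$ onto $\mathbb B$ only increases $w_c$ on $\mathbb B$.

For 2) and 3), let $y$ given $x$ have density $w_y(x)$ with respect to $\nu$. Then
$$I(x;y)\le\mathbb E\ln w_y(x)=\beta\big(Ht-\mathbb E\|x-y\|^2\big).$$
Together with (1), this gives $D_H(R)\le Ht-R/\beta+\epsilon$. Theorem 3.1 provides a code of expected length at most $\bar\ell$ and cost at most $D_H(R)+\epsilon$.

Cut every word longer than $\lceil\bar\ell/\epsilon\rceil$ to that length, and decode the cut words as the origin. The resulting set of words is prefix-free. By Markov's inequality, cutting occurs with probability at most $\epsilon$, so it adds at most $\epsilon$ to the cost. ∎

### A.2 Proof of Lemma 4.2

Jensen's inequality and Lemma 4.1 give
$$Hw_c^\gamma\le1\qquad(c\in\mathbb R^d,\ 0<\gamma\le1). \tag{2}$$
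The parallelogram law gives
$$w_b\,w_c=w_{(b+c)/2}^2\;e^{-s(b,c)/2}. \tag{3}$$

Let $b_1,\dots,b_r$ be $\gamma$-heavy points with $\gamma s(b_i,b_j)>6R$ for $i\ne j$. Since $2\gamma\le1$, (2) and (3) imply
$$\frac{r^2}{K^2}\le H\Big[\Big(\sum_iw_{b_i}^\gamma\Big)^2\Big]\le r+\frac{r^2}{K^3}.$$
Hence $r\le2K^2$. Take $\mathcal A_{2\gamma}$ to be a maximal such collection. ∎

### A.3 Proof of Lemma 4.3

Let $T_p(z):=\sum_{i\le p}z^i/i!$, where $p$ is even. For all real $z$,
$$\tfrac12e^{\min\{z,p/2\}}\le T_p(z)\le e^z+2^{-p}\cosh(2z). \tag{4}$$
For the left inequality, Taylor's theorem gives $T_p(z)\ge e^z$ when $z\le0$. When $0\le z\le p/2$, we have $e^{-z}T_p(z)=\Pr[\mathrm{Poisson}(z)\le p]\ge1/2$. Beyond $p/2$, the polynomial is increasing. For the right inequality, use $T_{p-1}(z)\le e^z$ and $(2z)^p/p!\le\cosh(2z)$.

Write $s:=s(b,c)$ and $z(x):=2\gamma\beta\langle x-b,c-b\rangle$. Expanding squares gives
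$$w_c^\gamma=w_b^\gamma e^{z-\gamma s},\qquad w_b^\gamma e^{\pm2z}=w_{b\pm2(c-b)}^\gamma\,e^{4\gamma s}. \tag{5}$$
Consider the nonnegative function
$$h:=\mathbf 1_{E_{\gamma,b}}\,w_b^\gamma\,e^{-\gamma s}\,T_p(z).$$

*Its mean under $H$.* By (2), (4), and (5),
$$Hh\le Hw_c^\gamma+2^{-p}e^{3\gamma s}\le Hw_c^\gamma+K^{-4}.$$
The last step uses $p\ln2\ge112R$ and $3\gamma s\le108R$.

*Its mean under $P$.* We have $h=\langle v,\phi_{\gamma,b}\rangle$, where
$$v:=K^{30}\sqrt{p+1}\;e^{-\gamma s}\bigoplus_{i=0}^p\frac{(4\gamma\beta(c-b))^{\otimes i}}{i!}.$$
Here $\|4\gamma\beta(c-b)\|=4\sqrt{\gamma\beta\cdot\gamma s}\le24R/\sqrt\epsilon$. Therefore
$$\|v\|\le K^{30}\sqrt{p+1}\;\epsilon^{-p/2}e^{24R}=K^{-4}/\xi .$$
Since $P$ matches $H$, we obtain $Ph\le Hh+K^{-4}\le Hw_c^\gamma+2K^{-4}$.

*Its value on the event.* Let $x\in E_{\gamma,b}$ satisfy $\gamma\ln w_c(x)\ge\theta$. By (5),
$$z(x)\ge z_0:=\theta+\gamma s-\gamma\ln w_b(x).$$
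Also $z_0\le15R+36R+30R\le p/2$. So (4) gives $T_p(z(x))\ge e^{z_0}/2$, and hence $h(x)\ge e^\theta/2$.

Markov's inequality proves the first bound of the lemma. The second follows from (2). ∎

### A.4 Proof of Lemma 4.4

Fix $c\in\mathbb B$, let $F:=\{w_c\ge K\}$, and suppose that $P(F)>4/K$. We claim that for each $j=0,\dots,J$, with $\gamma=2^{j-J}$, some $b\in\mathcal A_\gamma$ satisfies
$$\gamma s(b,c)\le12R,\qquad P(F\cap E_{\gamma,b})>4/K-6jK^{-3}. \tag{6}$$
Since $K\ge120$ and $\beta\le K^2$, we have $J\le K$. So the lower bound in (6) is always at least $3/K$.

For $j=0$, take $b=0$. Since $\gamma\beta\le1$, we have $\gamma s(0,c)\le1$ and $|\gamma\ln w_0|\le4$ on $\mathbb B$. Thus (6) holds.

Assume (6) for some $j<J$. Lemma 4.3 with $\theta=0$ gives $3/K<2Hw_c^\gamma+4K^{-4}$, so $c$ is $\gamma$-heavy. By Lemma 4.2, some $b'\in\mathcal A_{2\gamma}$ has $\gamma s(b',c)\le6R$. This is the first part of (6) at scale $2\gamma$.

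For the second part, let $c':=2c-b'$. By the triangle inequality, both $\gamma s(b,b')$ and $\gamma s(b,c')$ are at most $(\sqrt{12}+\sqrt6)^2R\le36R$. A point of $F\setminus E_{2\gamma,b'}$ has either $\gamma\ln w_{b'}>15R$ or $\gamma\ln w_{b'}<-15R$. In the second case, (3) applied to $b'$ and $c'$ gives
$$\gamma\ln w_{c'}=2\gamma\ln w_c-\gamma\ln w_{b'}-2\gamma s(b',c)>0+15R-12R=3R .$$
Apply Lemma 4.3 at the anchor $b$, to $b'$ with $\theta=15R$ and to $c'$ with $\theta=3R$. This yields
$$P\big((F\cap E_{\gamma,b})\setminus E_{2\gamma,b'}\big)\le3K^{-15}+3K^{-3}\le6K^{-3},$$
which completes the induction.

At $\gamma=1$, Lemma 4.3 with $\theta=R$ gives $P(F\cap E_{1,b})\le3/K$. This contradicts (6), so $P(F)\le4/K$.

Now let $X\subset\mathbb B$ be an optimal set of centers. Outside an event of probability at most $4k/K=4\epsilon$, every $c\in X$ has $w_c(x)<K$, that is, $\|x-c\|^2>t(x)-R/\beta$. Since $t\le4$, it follows that $\mathrm{cost}(P,X)\ge Pt-R/\beta-16\epsilon$. ∎

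### A.5 Proof of Theorem 4.1

Rounding to $\mathcal N$ changes each squared distance to a point of $\mathbb B$ by at most $4\epsilon$. We may therefore assume that $P$ is supported on $\mathcal N$, at a total price of $8\epsilon$ in the error.

*Complexity.* The function used in line 6 satisfies $Pf-Hf>\tau$. By Hoeffding's lemma, the update decreases $\mathrm{KL}(P\|H)$ by
$$\tau Pf-\ln He^{\tau f}\ge\tau(Pf-Hf)-\tau^2/2>\tau^2/2 .$$
The divergence is initially at most $\ln|\mathcal N|$, so there are at most $M$ rounds. Each round makes at most $3+m(1+2K^2J)$ queries. The stated bound follows because $\ln(1/\tau)=O(R\log(1/\epsilon))$.

*Detecting a mismatch.* Suppose that in some round $\|P\phi-H\phi\|>\xi$ for $\phi=\phi_{\gamma,b}$. With probability at least $0.6$, we have $|\langle g,P\phi-H\phi\rangle|\ge\xi/2$.

Clipping $\langle g,\phi\rangle$ at $\pm40/\xi$ changes it by at most $(\xi/40)\langle g,\phi\rangle^2$. The means of this error under $P$ and $H$ add up to at most $\xi/20$ in expectation over $g$. Their sum is thus at most $\xi/4$ with probability at least $0.8$.

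So with probability at least $0.4$, the query $f$ has $|Pf-Hf|\ge\xi^2/160>3\tau$, which forces an update. By a union bound over the rounds, the algorithm stops without a match with probability at most $M\cdot0.6^m\le0.1$.

*The output.* At termination, the three queries of line 3 satisfy $|Pf-Hf|\le3\tau$. If $P$ matches $H$, then Lemmas 4.1 and 4.4 give
$$\mathrm{cost}(P,Q)\le\mathrm{cost}(H,Q)+12\tau\le Pt-R/\beta+3\epsilon+24\tau\le\mathrm{OPT}_k(P)+20\epsilon .$$
Including the rounding, the error is at most $28\epsilon\le\alpha$. The length is at most $\bar\ell+3\tau\lceil\bar\ell/\epsilon\rceil\le\bar\ell+1$.

For the last statement, run the algorithm with $\alpha/2$ and prepend a flag bit to each word. With probability $\alpha/2$, the encoder instead sends only the opposite flag, which is decoded as the origin. This adds at most $\alpha/2$ to the cost. The expected length is at most
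$$1+(1-\alpha/2)\big(\log_2k+\log_2\log_2k+O(\log(1/\alpha))\big),$$
which is at most $\log_2k$ under the stated condition. ∎

### A.6 Proof of Lemma 5.1

Identify a point $x$ with $u=\sqrt n\,x\in\{\pm1\}^n$, and write $\hat f(S)$ for Fourier coefficients. Choose $\kappa=\kappa(A)\in(0,1)$ with $\kappa\ln(513e^3A/\kappa)\le1/2$. In this proof, set
$$\rho:=4\sqrt\alpha,\qquad p:=\lfloor\kappa\ln k\rfloor,\qquad \mu:=4\rho^2n,\qquad\sigma:=(9\rho)^p .$$
For sufficiently small $\alpha_A$, we have $8\le p\le n/2$, $p\le\mu\le513A\ln k$, and $9\rho\le\alpha^{1/4}$. Thus $\sigma\le\alpha^{p/4}$ has the required size.

*The correction.* On polynomials of degree at most $p$, consider the functional
$$\Lambda(f):=\sum_{1\le|S|\le p}(2\rho)^{|S|}\hat f(S).$$
The squares of its coefficients sum to at most $\sum_{j\le p}\mu^j/j!\le(e\mu/p)^p$. By Cauchy–Schwarz and Theorem 3.2,
$$|\Lambda(f)|\le W\|f\|_1,\qquad W:=(e^3\mu/p)^{p/2}\le k^{1/4}.$$
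By the Hahn–Banach theorem, $\Lambda(f)=U(g_0f)$ for some $g_0$ with $\|g_0\|_\infty\le W$. Averaging over coordinate permutations makes $g_0$ symmetric.

Apply the noise operator to obtain $g$ with $\hat g(S)=2^{-|S|}\hat g_0(S)$. Then $\|g\|_\infty\le W$, $Ug=0$, and $\hat g(S)=\rho^{|S|}$ for $1\le|S|\le p$. For $|S|>p$, we have
$$\hat g(S)^2\le W^2\Big/\binom np\le(e^3\mu/n)^p\le\sigma^2 .$$
The first inequality follows from symmetry and Parseval's identity when $|S|\le n/2$. Otherwise it follows from $4^{-|S|}\le2^{-n}$.

Let $L(u):=\prod_i(1+\rho u_i)$ and $h:=L-1-g$. Then $\hat h(S)=0$ for $|S|\le p$, and $|\hat h(S)|\le2\sigma$ for all $S$.

*The measure.* Draw $y_1,\dots,y_{k-1}$ independently and uniformly from $\{\pm1\}^n$. Write $u\circ y_j$ for the coordinatewise product. Let $P_y$ have the following density with respect to $U$:
$$1+\frac1{2(k-1)}\sum_jh(u\circ y_j)=\frac1{2(k-1)}\sum_jL(u\circ y_j)+\frac12\Big(1-\frac1{k-1}\sum_jg(u\circ y_j)\Big).$$
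Call $y$ valid if the last bracket is nonnegative for all $u$. By Hoeffding's inequality, this fails with probability at most $2^n\exp(-(k-1)/(2\sqrt k))$. Since $n\le9Ak^{1/3}\ln k$, that is at most $0.01$ for small $\alpha_A$.

For 1), use the origin and the points $\rho y_j/\sqrt n$ as centers. The component with density $L(u\circ y_j)$ has mean $\rho y_j/\sqrt n$ and cost $1-\rho^2$ around it. The remaining half of the mass has cost $1$ around the origin. Hence $\mathrm{OPT}_k(P_y)\le1-\rho^2/2=1-8\alpha$.

For 2), orthogonality of the characters of $y_j$ gives
$$\mathbb E_{y_j}\big(U[f\cdot h(\cdot\circ y_j)]\big)^2=\sum_{S\ne\emptyset}\hat f(S)^2\hat h(S)^2\le4\sigma^2\,\mathrm{Var}_Uf .$$
The difference $P_yf-Uf$ is half the average of these correlations over $j$. The claim follows by convexity.

For 3), let $v_i:=c_i/\|c_i\|$, with $v_i:=0$ if $c_i=0$. Define
$$G(x):=\sup_i\Big(\langle x,v_i\rangle^2-\frac{4\ln2}{n}\,\ell_i\Big)_+ .$$
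Under $U$, the variable $\sqrt n\langle x,v_i\rangle$ is sub-Gaussian with variance proxy $1$, so $U\exp(n\langle x,v_i\rangle^2/4)\le\sqrt2$. Kraft's inequality gives $Ue^{nG/4}\le1+\sqrt2$, and hence $UG\le4/n$.

Since $\|x-c_i\|^2\ge1-\langle x,v_i\rangle^2$, a code with $\mathrm{len}(P_y,Q)\le A\log_2k$ satisfies
$$\mathrm{cost}(P_y,Q)\ge1-P_yG-\frac{4A\ln k}n\ge1-\alpha-(P_yG-UG).$$
By 1), $Q$ can be a solution for a valid $y$ only if $P_yG-UG\ge6\alpha$. By 2), this has probability at most $\sigma^2/(36\alpha^2)\le0.01$. The argument is unchanged if the cube and the code lie in $\mathbb R^d$ with $d\ge n$. ∎

### A.7 Proof of Theorem 5.1

For valid $y$, let the oracle answer $Uf$ whenever this is within $\tau$ of $P_yf$, and $P_yf$ otherwise.

Fix the algorithm's randomness and consider the run in which every answer is $Uf$. Its queries and output do not depend on $y$. By part 2 of Lemma 5.1, the probability that $y$ is valid and the actual run differs from this one is at most $q\sigma^2/\tau^2$. Part 3 then gives
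$$0.99\cdot\tfrac23\le q\sigma^2/\tau^2+0.01 .$$
Thus $q/\tau^2\ge1/(2\sigma^2)\ge1/\sigma$. ∎

### A.8 Proof of Theorem 5.2

Take $C\subseteq\mathbb F_2^\ell$ from Theorem 3.3, and let $r\ge\delta\ell$ be its dimension. Choose a set $I$ of $r$ coordinates on which $C$ projects bijectively. Put
$$T:=\big\lfloor\sqrt{\delta/(5\alpha)}\big\rfloor,\qquad k:=(T+1)^\ell .$$

For $a\in C^T$, let $a(j)\in\{0,1\}^T$ list the $j$-th coordinates of its $T$ codewords. For $a,y\in C^T$, define over the integers
$$v_j(a,y):=\langle a(j),y(j)\rangle,\qquad\chi_y(a):=(-1)^{\sum_{j\in I}v_j(a,y)} .$$
The functions $\chi_y$ are the $2^{Tr}$ distinct characters of $C^T$. Moreover, $v(a,y)\bmod2$ belongs to $C^{(2)}$. Let
$$V:=\Big\{v\in\{0,\dots,T\}^\ell:\ v\bmod2\in C^{(2)},\ \sum_{j\in I}v_j\text{ is odd}\Big\}.$$
If $\chi_y(a)=-1$, then $v(a,y)\in V$. If $\chi_y(a)=1$, then $v(a,y)$ and any $v\in V$ reduce to different words of $C^{(2)}$. In that case $\|v(a,y)-v\|^2\ge\delta\ell$.

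Define data points and centers by
$$\Phi(a):=\frac1{2T\sqrt\ell}\bigoplus_j\big(a(j),\sqrt T\big)^{\otimes2},\qquad
\Psi(y,v):=\frac{-1}{2T\sqrt\ell}\bigoplus_j\big(y(j),-v_j/\sqrt T\big)^{\otimes2}.$$
Both have norm at most $1$. Pad them to unit vectors, using one new coordinate for the $\Phi$'s and another for the $\Psi$'s. The dimension is $\ell(T+1)^2+2=O(\alpha^{-1}\log k)$, and
$$\|\Phi(a)-\Psi(y,v)\|^2=2+\frac{\|v(a,y)-v\|^2}{2T^2\ell}.$$

For $y\ne0$, let $P_y^\pm$ be the law of $\Phi(a)$ for $a$ uniform on $\{\chi_y=\pm1\}$. The set $X_y:=\{\Psi(y,v):v\in V\}$ has at most $k$ points, and
$$\mathrm{cost}(P_y^-,X_y)=2,\qquad\mathrm{cost}(P_y^+,X_y)\ge2+\frac{\delta}{2T^2}>2+2\alpha .$$
So no function is an $\alpha$-sketch of both distributions.

Let $P_0$ be the law of $\Phi(a)$ for uniform $a$. For a query $f$, the difference $P_y^\pm f-P_0f$ is, up to sign, the Fourier coefficient of $f\circ\Phi$ at $y$. By Parseval's identity, its magnitude exceeds $\tau$ for at most $\tau^{-2}$ values of $y$.

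Choose $y\ne0$ and the sign uniformly, and answer $P_0f$ whenever allowed. Comparing with the run that always receives $P_0f$, as in A.7, gives
$$\frac23\le\frac12+\frac q{\tau^2(2^{Tr}-1)} .$$
The theorem follows because $2^{Tr}\ge k^{\delta T/\log_2(T+1)}$. ∎

### A.9 Proof of Theorem 6.1

For 1), let $q$ bound the number of queries of Algorithm 1. Answer each query by randomized response from $O(\varepsilon_0^{-2}\tau^{-2}\log(2q))$ fresh users. Hoeffding's inequality and a union bound make all answers accurate with probability at least $0.9$.

For 2), use Lemma 5.1. Fix the shared randomness and a history of messages. Let $\Delta(y)$ be the total variation distance between the laws of the next message under $P_y$ and $U$, with $\Delta(y):=0$ for invalid $y$.

For $b$-bit messages, let $f_\omega(x)$ be the probability of message $\omega$. Since $\mathrm{Var}_Uf_\omega\le Uf_\omega$,
$$\mathbb E_y\Delta(y)\le\frac\sigma2\sum_\omega\sqrt{Uf_\omega}\le\frac\sigma2\,2^{b/2}.$$
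For private messages, let $f_\omega(x)$ be the message density with respect to the message law under $U$. Then $Uf_\omega=1$ and $|f_\omega-1|\le e^{\varepsilon_0}-1\le2\varepsilon_0$. Hence $\mathbb E_y\Delta(y)\le(\sigma/2)\cdot2\varepsilon_0$.

By a hybrid argument, the distance between the full transcripts is at most the sum over users of $\Delta(y)$, averaged over histories generated under $U$. These histories are independent of $y$. Part 3 of Lemma 5.1 therefore gives $0.66\le0.01+N\sigma B/2$, where $B=2^{b/2}$ or $B=2\varepsilon_0$. Thus $BN\ge1/\sigma$.

For 3), suppose that such a protocol exists for a small $\alpha$. Run it on independent samples from $P$, with
$$d=\lceil9\alpha^{-1}\ln k\rceil,\qquad N=\big\lceil k^{\max\{2,(a+1)/\eta\}}\big\rceil,\qquad k\to\infty,$$
and project its centers onto $\mathbb B$. Its additive error divided by $N$ tends to zero. Since $kd/N\to0$, Hoeffding's inequality over a net of $\mathbb B^k$ shows that all empirical costs are within $o(1)$ of the population costs, with probability $1-o(1)$.

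For large $k$, the protocol thus finds a $(2\alpha,2)$-solution with probability at least $2/3$. Part 2 requires $2N\ge k^{c_2\log(1/(2\alpha))}$. This is false once $\alpha$ is small enough in terms of $a$ and $\eta$. ∎
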